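# The Communication Price of Differential Privacy in Distributed Nash Equilibrium Seeking for Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent algorithms for distributed Nash equilibrium (NE) seeking combine differential privacy with compression. This paper determines how many bits privacy itself requires in network games. Each of $n$ agents has a bounded scalar action and responds to a private weighted sum of the other actions, and a computationally unbounded eavesdropper reads every link.

Suppose first that each agent has $d\le n/2$ weights $\pm1/d$, that the game is contractive or restricted strongly monotone with fixed constants, and that the communication graph has a hub. For a privacy budget $\epsilon\ge1$ and a small root-mean-square error $\alpha\ge C/\sqrt d$, the optimal number of bits per agent has order
$$\alpha^{-2}\big[(n/d)\,e^{-\Theta(\epsilon\alpha^2)}+\ln(n/d)\big].$$
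For fixed $d,\alpha,\epsilon$, privacy therefore raises the cost from $\Theta(\log n)$ to $\Theta(n)$ bits.

We then consider $\epsilon\le1$, contractive games and the worst-agent error on any strongly connected digraph. We characterize the weight families for which a number of bits independent of $n$ suffices. For every sign-symmetric family, a linearly convergent one-bit polling algorithm is minimax optimal up to a factor depending only on the contraction constant. All lower bounds hold for arbitrary interactive algorithms.

## I. INTRODUCTION

In many non-cooperative games, an agent is affected by only some of its opponents, or by a weighted sum of their actions [1]. Sensors keep close to their physical neighbors, and firms react to their direct competitors. To reach an NE over a network, such agents exchange messages, which consume bandwidth and may expose their cost functions.

Differentially private NE seeking has been developed for aggregative games [2] and for general games on directed graphs [3]. Limits on the accuracy of private equilibrium computation appear in [4], [5], and [6] relates joint privacy to the length of a broadcast from a fully informed coordinator.

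Communication can be reduced by compression [7], [8], or by letting each agent track only the opponents that affect it [9]. Chen et al. [10] combined Laplacian noise with difference compression in the CDP-NES algorithm. They proved linear convergence to a neighborhood of the NE and raised the question of how compression and privacy are related. Huo et al. [11] obtained a privacy guarantee from the compressor alone. In mean estimation and stochastic optimization, the two requirements are known to be largely compatible [12], [13].

This paper shows that in games they can conflict sharply. A cost function specifies *whom* an agent reacts to. An agent that listens only to those opponents reveals them, so a private agent must also listen to opponents that do not affect it. For example, CDP-NES transmits estimates of the whole action profile even in its sensor experiment, where each cost involves one opponent. We show that a number of bits per agent linear in $n$ is unavoidable when that opponent is private. The contributions are the following.

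- For sparse games on graphs with a hub and $\epsilon\ge1$, we find the optimal error as a joint function of bits and privacy budget, down to errors of order $d^{-1/2}$ (Theorem 3). At a fixed budget, privacy increases communication exponentially (Corollary 2). The lower bound holds on every graph, for quadratic games with condition number at most 3.
- We give a one-bit algorithm, Poll-NES, for any strongly connected digraph (Theorem 1). For $\epsilon\le1$ and contractive games, its worst-agent error is optimal up to a constant for every sign-symmetric family of weights (Theorem 2).
- In the same setting but without symmetry, we characterize when the bits per agent can be independent of $n$. Individual weights must vanish, and all admissible weights must be approximately dominated by one public vector of bounded mass (Corollary 1).

The obstruction is related to private information retrieval [14]. The closest result known to us is an $\Omega(ne^{-\epsilon})$ bound for differentially private retrieval of one record, in a model where records are opaque [15]. Here encodings are arbitrary and only an approximate sum is needed. Our main tool is an asymmetric version of the interactive data processing inequality of [16], [17], in the spirit of asymmetric communication complexity [18]. The division of agents into data holders and query makers follows [4].

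*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbf e_j$ is the $j$-th unit vector. Absolute values and positive parts of vectors are taken entrywise. A *sign* is a random variable in $\{\pm1\}$. Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. Positive constants $c,C$ are absolute, and $c_q,C_q$ depend only on the contraction factor $q$ defined below. Their values may change between occurrences.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

The $n\ge2$ agents communicate over a known, strongly connected digraph. A *hub* is an agent linked in both directions to all others, as in a star or a complete graph. A public random seed $R$ is available to the agents and to the eavesdropper. Each agent also has independent private randomness.

### B. Algorithms and Communication Cost

An algorithm runs for finitely many rounds. Each message is a binary string computed from the sender's private data, its randomness, $R$, and the messages it has received. Given $R$ and the earlier messages between two agents, the possible next messages on a link between them form a prefix-free set. Thus silence carries no free information. At the end, agent $i$ outputs its own action $\hat x_i$.

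The transcript $T$ consists of $R$ and all messages. The local transcript $\Pi_i$ consists of $R$ and the messages sent or received by $i$. An algorithm *uses $B$ bits per agent* if, on every admissible game, the expected total length of all messages is at most $nB$.

We use two standard consequences of this model.

- **(P1)** Given $R$, the probability of a transcript is a product of $n$ factors. The $i$-th factor depends only on $\Pi_i$ and the data of agent $i$. So does the conditional law of $\hat x_i$ given $T$.
- **(P2)** For a random game independent of $R$, $H(\Pi_i\mid R)$ is at most $\ln2$ times the expected number of bits sent or received by $i$.

The first follows from independence of the private randomness, and the second from Kraft's inequality.

### C. Differential Privacy

As in [10], an arbitrary change of one agent's cost is protected.

**Definition 1.** Two admissible games are *adjacent* if they differ only in the private data of one agent. An algorithm is *$(\epsilon,\delta)$-private* if
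$$P\{T\in\mathcal O\}\le e^\epsilon P'\{T\in\mathcal O\}+\delta$$
for every event $\mathcal O$ and the laws $P,P'$ under any two adjacent games. It is *$\epsilon$-private* if $\delta=0$. The value $\epsilon=\infty$ means that privacy is not required.

The budget covers the entire run. Outputs are not part of $T$, so an agent's final action may depend freely on its own cost.

### D. Problem Definition

Let $\Omega=[-1,1]^n$, and let $\mathcal A$ be a public, nonempty subset of the unit $\ell_1$ ball of $\mathbb R^n$. Agent $i$ chooses $x_i\in[-1,1]$ and has cost
$$J_i(\mathbf x)=f_i\big(x_i,\sigma_i(\mathbf x)\big),\qquad \sigma_i(\mathbf x)=\sum_{j\ne i}a_{ij}x_j .$$
Its private data are $f_i$ and $\mathbf a_i\in\mathcal A$. The function $f_i(t,s)$ is defined for all $s\in\mathbb R$, and is strongly convex and continuously differentiable in $t$. We consider two alternative assumptions.

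**Assumption 1** (class $\mathcal C(\mathcal A)$). Each best response $\mathrm{BR}_i(s)=\arg\min_{|t|\le1}f_i(t,s)$ is $q$-Lipschitz, for a known $q\in[1/6,1)$.

**Assumption 2** (class $\mathcal M(\mathcal A)$). For known constants $L\ge3\mu>0$, the mapping $\mathbf F=(\nabla_iJ_i)_{i}$ is $L$-Lipschitz on $\Omega$, and each $\partial_tf_i$ is $L$-Lipschitz in $s$. Moreover, an NE $\mathbf x^\star$ satisfies
$$\langle\mathbf F(\mathbf x)-\mathbf F(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|^2,\qquad \mathbf x\in\Omega.$$
In this case we set $q=\sqrt{1-\mu^2/L^2}$.

Under either assumption the NE $\mathbf x^\star$ is unique. Define
$$e_{\max}^2=\max_i\mathbb E(\hat x_i-x_i^\star)^2,\qquad e_{\rm avg}^2=\tfrac1n\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2 .$$
The *error* $e$ means $e_{\max}$ on $\mathcal C(\mathcal A)$ and $e_{\rm avg}$ on $\mathcal M(\mathcal A)$. We seek the least worst-case error for given $B$ and $\epsilon$.

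The family $\mathcal A$ is *sign-symmetric* if it is closed under changing the signs of individual entries. The main example is $\mathcal A_d$, the set of vectors with exactly $d$ nonzero entries, each equal to $\pm1/d$.

## III. POLL-NES ALGORITHM

Define the local update
$$\mathcal U_i(t,s)=\begin{cases}\mathrm{BR}_i(s)&\text{under Assumption 1},\\ P_{[-1,1]}\big(t-\mu L^{-2}\partial_tf_i(t,s)\big)&\text{under Assumption 2},\end{cases}$$
where $P_{[-1,1]}$ is the projection. Instead of estimating the whole profile, agent $i$ estimates $\sigma_i$ from a public poll. Polled agents answer by randomized response [19].

For polling rates $\mathbf p\in[0,1]^n$, let
$$\phi(\mathbf a,\mathbf p)=\min_{\mathbf b}\Big\{\|\mathbf a-\mathbf b\|_1+\Big(\sum_j\frac{b_j^2}{\epsilon^2p_j}\Big)^{1/2}\Big\},\tag{1}$$
where $b_j=0$ is required when $p_j=0$, and $0/0=0$. The two terms measure bias and noise. The support function of an intersection is the infimal convolution of the support functions, so
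$$\phi(\mathbf a,\mathbf p)=\max\Big\{\sum_j|a_j|u_j:\ \mathbf u\in[0,1]^n,\ \epsilon^2\sum_jp_ju_j^2\le1\Big\}.\tag{2}$$
Set $\phi(\mathbf p)=\sup_{\mathbf a\in\mathcal A}\phi(\mathbf a,\mathbf p)$ and
$$\Phi(\mathcal A,B,\epsilon)=\inf\{\phi(\mathbf p):\mathbf p\in[0,1]^n,\ \|\mathbf p\|_1\le B\}.$$

Bits and privacy budget are both divided over $K$ iterations with the weights
$$\gamma_k=(1-q^{1/3})\,q^{(K-k)/3},\qquad \sum_{k=1}^K\gamma_k\le1 .$$

**Algorithm 1** (Poll-NES). Agent $i$ sets $x_i^0=0$ and computes a minimizer $\mathbf b_i$ of (1) for $\mathbf a_i$. For $k=1,\dots,K$, with $r_k=\tanh(\gamma_k\epsilon/2)$:

1. Fresh public randomness places each agent $j$ in the poll $\mathcal P^k$ independently with probability $\gamma_kp_j$.
2. Each $j\in\mathcal P^k$ draws a sign $z_j^k$ with mean $r_kx_j^{k-1}$. This bit is forwarded along a fixed spanning out-tree rooted at $j$.
3. Each agent $i$ computes
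$$\hat\sigma_i^k=\sum_{j\in\mathcal P^k\setminus\{i\}}\frac{b_{ij}z_j^k}{\gamma_kp_jr_k},\qquad x_i^k=\mathcal U_i(x_i^{k-1},\hat\sigma_i^k).$$

The output is $\hat x_i=x_i^K$.

When $\epsilon$ is large, an agent can also spend budget on choosing whom to hear. For $\mathcal A_d$ and a graph with a hub, we use the following step, a randomized-response form of private retrieval (cf. [15]). The hub holds one bit $z_j^k$ from every agent.

**Algorithm 2** (one retrieval by agent $i$, with an integer parameter $N_s\ge2$).

1. Fresh public randomness lists $M=\lceil n/d\rceil$ independent uniform agents. The list is cut into $N_s$ possibly empty segments of length at most $\lceil M/N_s\rceil$.
2. Let $j$ be the first listed agent with $a_{ij}\ne0$. If $j$ exists, then with probability $1/2$ agent $i$ names the segment containing this entry, and the retrieval is called *genuine*. In every other case it names a uniformly random segment.
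3. The hub returns the bits of the named segment, padded to length $\lceil M/N_s\rceil$.

## IV. CONVERGENCE AND PRIVACY ANALYSIS

### A. Supporting Lemma

**Lemma 1.** Under Assumption 1 or 2, let $\mathbf x^0=\mathbf 0$ and $x_i^k=\mathcal U_i(x_i^{k-1},\hat\sigma_i^k)$. Suppose that
$$\mathbb E\big(\hat\sigma_i^k-\sigma_i(\mathbf x^{k-1})\big)^2\le\gamma_k^{-3}\nu^2$$
for all $i$ and $k\le K$. Then the error $e_k$ of $\mathbf x^k$ satisfies $e_k\le q^k+C_q\,q^{-(K-k)/2}\nu$.

*Proof:* Under Assumption 1, the update with the exact $\sigma_i(\mathbf x)$ lies within $q\sum_j|a_{ij}||x_j-x_j^\star|$ of $x_i^\star$.

Under Assumption 2, the exact joint update is $P_\Omega(\mathbf x-\mu L^{-2}\mathbf F(\mathbf x))$, and it fixes $\mathbf x^\star$. Nonexpansiveness and expansion of the square place it within $q\|\mathbf x-\mathbf x^\star\|$ of $\mathbf x^\star$.

In both cases $\mathcal U_i$ is 1-Lipschitz in $s$. Minkowski's inequality gives $e_k\le qe_{k-1}+\gamma_k^{-3/2}\nu$, and $e_0\le1$. Summing the geometric series proves the claim with $C_q=(1-q^{1/3})^{-3/2}(1-q^{1/2})^{-1}$. ∎

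### B. Main Result

**Theorem 1.** Let $0<\epsilon\le1$. For every $K$, Algorithm 1 is $\epsilon$-private and uses $\|\mathbf p\|_1$ bits per agent. On $\mathcal C(\mathcal A)$ and on $\mathcal M(\mathcal A)$,
$$e_k\le q^k+C_q\,q^{-(K-k)/2}\phi(\mathbf p),\qquad k\le K.$$

*Proof:* Whatever the data of agent $j$, each value of $z_j^k$ has conditional probability in $[(1-r_k)/2,(1+r_k)/2]$. Changing these data therefore changes the $j$-th factor in (P1) by a ratio of at most $\prod_ke^{\gamma_k\epsilon}\le e^\epsilon$. The other factors are unchanged.

Each polled bit crosses $n-1$ links, and the expected number of polled bits is at most $\|\mathbf p\|_1$.

Given the earlier iterations, $\hat\sigma_i^k$ has bias at most $\|\mathbf a_i-\mathbf b_i\|_1$ and variance at most $\sum_jb_{ij}^2/(\gamma_kp_jr_k^2)$. Since $r_k\ge\gamma_k\epsilon/3$, Lemma 1 applies with $\nu=3\phi(\mathbf p)$. ∎

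**Remark 1.** The final error is at most $q^K+C_q\phi(\mathbf p)$. Neither this error floor nor the bound on bits grows with $K$, whereas the noise scale in [10, Theorem 2] is proportional to $K$. The algorithm of [10] does cover costs that are not of network form.

## V. FUNDAMENTAL LIMITS

### A. Supporting Lemmas

**Lemma 2.** If $\mathbb E_PZ^2\le V^2$ and $\mathbb E_QZ^2\le V^2$, then $|\mathbb E_PZ-\mathbb E_QZ|\le2V\sqrt{D(P\|Q)}$.

*Proof:* Write $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. Apply the Cauchy–Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$. ∎

A channel from $(X,Y)$ to $\Pi$ is a *product channel* if its density has the form $k_1(\pi,x)k_2(\pi,y)$. In the next lemma, $X$ describes an agent's signed opponents and $Y$ describes the actions of all candidates.

**Lemma 3.** Let $N_1,\dots,N_d\ge N>0$ and $0\le\theta\le1/2$. Under $P_\theta$, let the pairs
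$$(X_t,Y_t)\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_{N_t}\}\times\{\pm1\}^{N_t},\qquad t=1,\dots,d,$$
be independent, with probabilities proportional to $1+\theta x^\top y$. Let $\Pi$ be the output of a fixed product channel. Put $I_X=I(X;\Pi\mid Y)$ and $I_Y=I(Y;\Pi\mid X)$, both under $P_\theta$. Then for every $\tau\ge e^2$,
$$D\big(P_\theta^{X\Pi}\,\|\,P_0^{X\Pi}\big)\le20\,\theta^2\Big[\frac{\tau}{N}(I_X+I_Y)+\frac{I_X}{\ln\tau}\Big].$$

*Proof:* See Appendix A.

Information about the actions is thus discounted by the number $N$ of candidates, unless the agent reveals information about its opponents.

### B. Main Results

Let $\rho(\mathcal A)=\sup_{\mathbf a\in\mathcal A}\|\mathbf a\|$, and define the *envelope mass*
$$W_{\mathcal A}(\beta)=\min\big\{\|\mathbf w\|_1:\ \mathbf w\ge\mathbf 0,\ \|(|\mathbf a|-\mathbf w)_+\|_1\le\beta\ \text{ for all }\mathbf a\in\mathcal A\big\}.$$

**Theorem 2.** Let $0<\epsilon\le1$. Suppose that an $\epsilon$-private algorithm, on any graph, uses $B$ bits per agent and has $e_{\max}\le\alpha$ on $\mathcal C(\mathcal A)$, where $\alpha>0$. Then:

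1. $\rho(\mathcal A)\le20\alpha$.
2. $B\ge10\alpha\,W_{\mathcal A}(240\alpha)$.
3. If $\mathcal A$ is sign-symmetric, then $\alpha\ge\Phi(\mathcal A,B,\epsilon)/680$.

*Proof:* See Appendix B.

For sign-symmetric $\mathcal A$ and $\epsilon\le1$, Theorems 1 and 2 place the minimax error on $\mathcal C(\mathcal A)$ between $\Phi/680$ and $C_q\Phi$. This holds on every strongly connected digraph, so a complete graph improves on a directed ring by at most a constant factor.

**Corollary 1.** Fix $q$ and $\epsilon\in(0,1]$. For each $n$, let a family $\mathcal A^{(n)}$ and a strongly connected digraph be given. The following are equivalent.

1. For every $\alpha>0$ there is $B<\infty$ such that, for all large $n$, some $\epsilon$-private algorithm with $B$ bits per agent has $e_{\max}\le\alpha$ on $\mathcal C(\mathcal A^{(n)})$.
2. $\rho(\mathcal A^{(n)})\to0$, and $\limsup_nW_{\mathcal A^{(n)}}(\beta)<\infty$ for every $\beta>0$.

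*Proof:* Theorem 2 shows that the first statement implies the second. Conversely, let $\mathbf w$ attain $W(\beta)$, and take
$$p_j=\min\{1,w_j/(\epsilon\beta)^2\},\qquad b_j=\operatorname{sign}(a_j)\min\{|a_j|,w_j\}.$$
Then $\sum_jb_j^2/(\epsilon^2p_j)\le\rho^2/\epsilon^2+\beta^2$, so $\phi(\mathbf p)\le2\beta+\rho/\epsilon$. Also $\|\mathbf p\|_1\le W(\beta)/(\epsilon\beta)^2$. Apply Theorem 1. ∎

We turn to sparse games and large budgets. For $B>0$, define
$$\lambda=\frac{Bd}{n},\qquad\bar\epsilon=\min\{\epsilon,B\},\qquad\ell=\ln\Big(2+\frac{\bar\epsilon}{\lambda}\Big),\qquad m=\lambda+\frac{\bar\epsilon}{\ell}.$$
The number $m$ measures how many of its opponents an agent can hear: $\lambda$ by chance, and $\bar\epsilon/\ell$ by asking.

**Theorem 3.** Let $1\le d\le n/2$, $B>0$ and $\epsilon\in[1,\infty]$. Consider either $\mathcal C(\mathcal A_d)$ or $\mathcal M(\mathcal A_d)$.

1. If the graph has a hub, some $\epsilon$-private algorithm with $B$ bits per agent has squared error at most
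$$C_q\Big(\frac1{1+m}+\frac1d\Big).$$
2. Suppose $m\le cd$ and $\delta\le1/(d\ln(2n))$. On any graph, every $(\epsilon,\delta)$-private algorithm with $B$ bits per agent has
$$e_{\max}^2\ge e_{\rm avg}^2\ge\frac{c}{1+m}$$
on some game in the class. This game is quadratic and strongly monotone, with condition number at most 3.

*Proof:* See Appendix C.

**Corollary 2.** In the setting of Theorem 3, suppose that the graph has a hub and $C_qd^{-1/2}\le\alpha\le c$. Let $B^\star$ be the infimum of the bits per agent with which an $\epsilon$-private algorithm attains error $\alpha$. Then
$$\frac{c}{\alpha^2}\Big[\frac nde^{-C\epsilon\alpha^2}+\ln\frac nd\Big]\le B^\star\le\frac{C_q}{\alpha^2}\Big[\frac nde^{-c_q\epsilon\alpha^2}+\ln\frac nd\Big].$$
The lower bound holds on every graph and for every $\alpha\le c$, if $\alpha^2$ is replaced by $\max\{\alpha^2,1/d\}$.

*Proof:* See Appendix D.

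**Remark 2.** Fix $\alpha$ and $d$ in the stated range. Then $B^\star=\Theta(\log n)$ without privacy, and $B^\star=\Theta(n)$ for every fixed finite $\epsilon\ge1$. Using only $n^{0.99}$ bits already forces $\epsilon=\Omega(\log n)$. The hard games have bounded gradients on $\Omega$, so the bound covers projected CDP-NES with any compressor whose outputs are encoded in bits.

## VI. EXAMPLES

*Dense interactions.* Suppose that $|a_j|\le A/n$ for all $\mathbf a\in\mathcal A$, and let $\epsilon\le1$ and $B\le n$. Uniform polling gives $\Phi\le\sqrt{A/(\epsilon^2B)}$. The interaction matrix can be private and of full rank, yet the cost does not grow with $n$.

*Sparse interactions at high privacy.* For $\mathcal A_d$ and $B\le n$,
$$\Phi=\min\Big\{1,\sqrt{\frac{n}{\epsilon^2dB}}\Big\}.$$
Uniform polling gives the upper bound. For the lower bound, place $\mathbf a$ on the $d$ smallest rates and take $\mathbf u$ constant on this support in (2). With $d=\lfloor\sqrt n\rfloor$, each opponent's influence vanishes as $n$ grows. At fixed $\epsilon\le1$ and small fixed worst-agent error, order $\sqrt n$ bits per agent are nevertheless needed on $\mathcal C(\mathcal A_d)$.

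*One opponent.* For $d=1$, Corollary 2 shows that a small constant error requires at least $cne^{-C\epsilon}$ bits per agent for every $\epsilon\ge1$.

## VII. CONCLUSION AND FUTURE WORK

In network games, hiding whom an agent reacts to can raise communication from logarithmic to linear in the number of agents. We obtained matching bounds for sparse games on graphs with a hub. For contractive games at high privacy, we obtained matching bounds for all sign-symmetric weight families and characterized when communication can be independent of $n$.

The results are information-theoretic and do not apply to computational privacy or to links protected by shared secret keys. Open questions include the sharp dependence on $q$, errors below $d^{-1/2}$ at large budgets, and the optimal cost at large budgets on graphs without a hub.

## REFERENCES

[1] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, 2019.

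[2] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, 2022.

[3] Y. Wang and T. Başar, "Ensuring both almost sure convergence and differential privacy in Nash equilibrium seeking on directed graphs," *IEEE Trans. Autom. Control*, 2024.

[4] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," arXiv:1207.4084.

[5] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," arXiv:2503.09538.

[6] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735.

[7] X. Chen et al., "Linear convergent distributed Nash equilibrium seeking with compression," arXiv:2211.07849.

[8] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022.

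[9] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking in networked graphical games," *Automatica*, 2018.

[10] X. Chen, W. Huo, K. Ding, S. Dey, and L. Shi, "Communication-efficient and differentially-private distributed Nash equilibrium seeking with linear convergence," arXiv:2405.04757.

[11] W. Huo, X. Chen, K. Ding, S. Dey, and L. Shi, "Compression-based privacy preservation for distributed Nash equilibrium seeking in aggregative games," arXiv:2405.03106.

[12] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," *NeurIPS*, 2020.

[13] S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

[14] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[15] S. Patel, G. Persiano, and K. Yeo, "What storage access privacy is achievable with small overhead?" *PODS*, 2019.

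[16] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, 2017.

[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[18] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, 1998.

[19] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, 1965.

[20] P. Kairouz, S. Oh, and P. Viswanath, "Secure multi-party differential privacy," *NeurIPS*, 2015.

[21] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

## APPENDIX

### A. Proof of Lemma 3

The first two steps follow the method of [16], [17]. The third supplies the asymmetry.

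*Reduction to lost correlation:* Let $\Lambda=I(X;Y)-I(X;Y\mid\Pi)$ under $P_\theta$. Write $D_V$ for the relative entropy between the laws of $V$ under $P_\theta$ and $P_0$. The marginals of $X$ and $Y$ are uniform for every $\theta$, so $D_{XY\Pi}=I(X;Y)$.

Under $P_0$, the product form makes $X$ and $Y$ independent given $\Pi$. Substituting $P_0(x,y,\pi)=P_0(x,\pi)P_0(y,\pi)/P_0(\pi)$ into $D_{XY\Pi}$ gives $\Lambda=D_{X\Pi}+D_{Y\Pi}-D_\Pi$. Since $0\le D_\Pi\le D_{Y\Pi}$,
$$D_{X\Pi}\le\Lambda\le D_{X\Pi}+D_{Y\Pi}.\tag{3}$$
It suffices to prove the claimed bound for $\Lambda$.

*Reduction to one pair:* Let $\Pi^t=(\Pi,X_{<t},Y_{>t})$. The chain rule gives $I(X;Y\mid\Pi)\ge\sum_tI(X_t;Y_t\mid\Pi^t)$, so
$$\Lambda\le\sum_t\big[I(X_t;Y_t)-I(X_t;Y_t\mid\Pi^t)\big].$$
The channel from $(X_t,Y_t)$ to $\Pi^t$ is a product channel. Indeed, one averages $k_1$ over $X_{>t}$ given $Y_{>t}$, and $k_2$ over $Y_{<t}$ given $X_{<t}$. Independence of the pairs also gives
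$$\sum_tI(X_t;\Pi^t\mid Y_t)=\sum_tI(X_t;\Pi\mid X_{<t},Y_{\ge t})\le\sum_tI(X_t;\Pi\mid X_{<t},Y)=I_X.$$
Symmetrically, $\sum_tI(Y_t;\Pi^t\mid X_t)\le I_Y$. The claimed bound is linear in $I_X,I_Y$ and decreasing in $N$. We may therefore assume $d=1$ and $N_1=N$, with an arbitrary fixed product channel.

*One pair:* Let $\mathbf u=\mathbb E_0[X\mid\Pi]$ and $\mathbf z=\mathbb E_0[Y\mid\Pi]$. The likelihood ratios of $(X,\Pi)$ and $(Y,\Pi)$ are $1+\theta X^\top\mathbf z$ and $1+\theta\mathbf u^\top Y$. Bounding the relative entropies in (3) by $\chi^2$-divergences gives
$$\Lambda\le\theta^2\,\mathbb E_0\big[(X^\top\mathbf z)^2+(\mathbf u^\top Y)^2\big].\tag{4}$$

Condition on $\Pi$ under $P_0$. Let $\Delta_X,\Delta_Y$ be the relative entropies of the posterior laws of $X,Y$ from uniform. Let $f_j=P_0\{X=\pm\mathbf e_j\mid\Pi\}$, so that $|u_j|\le f_j$. The chain rule and Pinsker's inequality give
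$$\sum_ju_j^2/f_j\le2\Delta_X,\qquad\|\mathbf z\|^2\le2\Delta_Y.$$

Call $j$ *heavy* if $f_j>\tau/N$, and let $\chi$ be the sum of the heavy $f_j$. We have $\Delta_X\ge\sum_j[f_j\ln(Nf_j)-f_j+1/N]$, and every summand is nonnegative. Hence $\Delta_X\ge\chi(\ln\tau-1)$, which gives $\chi\le2\Delta_X/\ln\tau$. Moreover,
$$\mathbb E_0[(X^\top\mathbf z)^2\mid\Pi]=\sum_jf_jz_j^2\le\chi+\frac{2\tau}N\Delta_Y.\tag{5}$$

Let $\mathbf v$ be $\mathbf u$ with its heavy entries set to zero. Then $\|\mathbf v\|^2\le(\tau/N)\min\{1,2\Delta_X\}$. For $\mathbf v\neq\mathbf 0$ and uniform $Y$, the sub-Gaussian bound gives $\mathbb E\exp\big((\mathbf v^\top Y)^2/(4\|\mathbf v\|^2)\big)\le\sqrt2$. By the variational formula for relative entropy,
$$\mathbb E_0[(\mathbf v^\top Y)^2\mid\Pi]\le4\|\mathbf v\|^2\big(\Delta_Y+\tfrac12\ln2\big)\le\frac{4\tau}N(\Delta_X+\Delta_Y).\tag{6}$$
Also $(\mathbf u^\top Y)^2\le2\chi+2(\mathbf v^\top Y)^2$. Combining (4)–(6) and averaging over $\Pi$ gives
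$$\Lambda\le\theta^2\Big[\frac{6\,I_0(X;\Pi)}{\ln\tau}+\frac{10\tau}N\big(I_0(X;\Pi)+I_0(Y;\Pi)\big)\Big],$$
where $I_0$ denotes information under $P_0$.

Under $P_\theta$, the law of $X$ given $Y$ is a mixture that contains the uniform law with weight $1-\theta\ge1/2$. Mutual information is concave in the input law, so
$$I_X\ge\tfrac12I_0(X;\Pi\mid Y)\ge\tfrac12I_0(X;\Pi).$$
Likewise $I_Y\ge\frac12I_0(Y;\Pi)$. This proves the lemma. ∎

### B. Proof of Theorem 2

Put $\eta=10\alpha$. For $\mathbf y\in\Omega$, let $\Gamma_{\mathbf y}$ be the game with costs $(x_j-y_j)^2$ and a fixed choice of weights. Give agent $i$ instead the weights $\mathbf a$ and the cost $(x_i-\sigma_i/6)^2$. The resulting game is adjacent to $\Gamma_{\mathbf y}$, belongs to $\mathcal C(\mathcal A)$, and has $6x_i^\star=\sum_{j\ne i}a_jy_j$.

Let $Z_{\mathbf a}$ be six times the output that agent $i$ would produce from $\Pi_i$ with these data. By (P1), this is a randomized function of $\Pi_i$ that does not depend on $\mathbf y$. Apply it to the transcript of $\Gamma_{\mathbf y}$. Privacy gives, for all $i,\mathbf a,\mathbf y$,
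$$\mathbb E\Big(Z_{\mathbf a}-\sum_{j\ne i}a_jy_j\Big)^2\le36e^\epsilon\alpha^2\le\eta^2.\tag{7}$$
Thus one local transcript answers every query $\mathbf a\in\mathcal A$. All transcripts below come from the games $\Gamma_{\mathbf y}$.

*Part 1:* Let $\mathbf y$ be uniform on $\{\pm1\}^n$. By (P1), its entries are independent given $T$. By privacy, their conditional means $m_j(T)$ satisfy
$$|m_j(T)|\le r:=\tanh(\epsilon/2)\le1/2.$$
Hence (7) gives $\frac34\sum_{j\ne i}a_j^2\le\eta^2$. Adding the cases $i=1,2$ gives $\|\mathbf a\|\le2\eta$, as claimed. In particular $|a_i|\le2\eta$, so for all $i,\mathbf a,\mathbf y$,
$$\mathbb E(Z_{\mathbf a}-\mathbf a^\top\mathbf y)^2\le(3\eta)^2.\tag{8}$$

*Part 2:* We extract many essentially disjoint weight vectors, in the spirit of the Kadec–Pełczyński alternative. Assume $W=W_{\mathcal A}(24\eta)>0$. Put $M=\lceil W\rceil$ and $g(\mathbf a,\mathbf w)=\|(|\mathbf a|-\mathbf w)_+\|_1$.

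For every $\mathbf w\ge\mathbf 0$ with $\|\mathbf w\|_1\le M-1$, some $\mathbf a\in\mathcal A$ has $g(\mathbf a,\mathbf w)>24\eta$. By compactness, finitely many $\mathbf a$ suffice. Since $g$ is convex in $\mathbf w$, the minimax theorem gives a distribution on $\mathcal A$ with $\mathbb E\,g(\mathbf a,\mathbf w)\ge24\eta$ for all such $\mathbf w$.

Draw $\mathbf a^1,\dots,\mathbf a^M$ independently from this distribution. Then $g_k=g(\mathbf a^k,\sum_{l\ne k}|\mathbf a^l|)\in[0,1]$ has mean at least $24\eta$. Fix a realization with $\sum_kg_k\ge24\eta M$.

The sets $E_k=\{j:|a_j^k|>\sum_{l\ne k}|a_j^l|\}$ are disjoint. Let $\mathbf v^k$ equal $\operatorname{sign}(\mathbf a^k)$ on $E_k$ and zero elsewhere, and put $Q_{lk}=(\mathbf a^l)^\top\mathbf v^k$. Then $Q_{kk}-\sum_{l\ne k}|Q_{lk}|\ge g_k$, so
$$\|Q\mathbf t\|_1\ge\sum_kg_k|t_k|\quad\text{for all }\mathbf t\in\mathbb R^M.\tag{9}$$

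Let $\mathbf y=\sum_ks_k\mathbf v^k$, with $\mathbf s$ uniform on $\{\pm1\}^M$. Each bit is incident to two agents, so (P2) provides an agent $i$ with $H(\Pi_i\mid R)\le2B\ln2$. By (8), the vector $\mathbf Z=(Z_{\mathbf a^k})_k$ satisfies $\mathbb E\|\mathbf Z-Q\mathbf s\|_1\le3\eta M$.

Let $\hat{\mathbf s}\in\{\pm1\}^M$ minimize $\|\mathbf Z-Q\hat{\mathbf s}\|_1$. The triangle inequality and (9) give
$$\sum_kg_kP\{\hat s_k\ne s_k\}\le3\eta M.$$
Indices with error probability above $1/4$ therefore have total $g_k$ at most $12\eta M$. At least $12\eta M$ indices remain. By Fano's inequality, each of them has $I(s_k;\Pi_i)\ge1/8$. The $s_k$ are independent, so
$$\tfrac32\eta M\le I(\mathbf s;\Pi_i)\le2B\ln2.$$
Hence $B\ge\eta W$.

*Part 3:* Let $\mathbf y$ again be uniform on $\{\pm1\}^n$. We represent $T$ as a post-processing of randomized responses, an idea from [20].

Given $T$, draw independent signs $\tilde y_j$ with means $m_j(T)/r$. Multiply them by fresh independent signs of mean $r$. The resulting vector has the same joint law with $T$ as $\mathbf y$, so we may take it to be $\mathbf y$. For every nonempty set $S$,
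$$0=\mathbb E\Big[\prod_{j\in S}y_j\,\Big|\,R\Big]=r^{|S|}\,\mathbb E\Big[\prod_{j\in S}\tilde y_j\,\Big|\,R\Big].$$
Thus $\tilde{\mathbf y}$ is uniform and independent of $R$.

Choose $i$ with $H(\Pi_i\mid R)\le2B\ln2$, and define
$$p_j=\tfrac12I(\tilde y_j;\Pi_i,\tilde{\mathbf y}_{<j}).$$
Then $\mathbf p\in[0,1]^n$, and the chain rule gives $\|\mathbf p\|_1\le B$. Fix $\mathbf a\in\mathcal A$, write $\phi=\phi(\mathbf a,\mathbf p)$, and let $\mathbf u$ attain (2).

Put $s_j=y_j\xi_j$, where the $\xi_j$ are fresh independent signs. Their means are $u_j/4$ under $P_1$ and zero under $P_0$. The relative entropy between the two laws of $(\mathbf s,\Pi_i)$ equals $I(\mathbf s;\Pi_i)$ under $P_1$.

We use the following inequality [21]: if a uniform sign is multiplied by an independent sign of mean $\varrho$, its mutual information with any variable independent of that noise contracts by a factor $\varrho^2$. It gives
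$$I(\mathbf s;\Pi_i)\le\sum_jI(s_j;\Pi_i,\tilde{\mathbf y}_{<j})\le\sum_j\Big(\frac{ru_j}4\Big)^2\,2p_j\le\frac1{32},$$
where the last step uses $r\le\epsilon/2$.

By sign symmetry, $\mathbf a'=(s_j|a_j|)_j$ belongs to $\mathcal A$. The variable $\mathbf a'^\top\mathbf y=\sum_j|a_j|\xi_j$ has mean $\phi/4$ under $P_1$ and zero under $P_0$. Its standard deviation is at most $2\eta$ under both. The estimator $Z_{\mathbf a'}$ is computed from $(\mathbf s,\Pi_i)$, so (8) and Lemma 2 give
$$\phi/4-6\eta\le\tfrac12(\phi/4+5\eta).$$
Thus $\phi(\mathbf a,\mathbf p)\le68\eta$ for every $\mathbf a\in\mathcal A$, and $\Phi\le680\alpha$. ∎

### C. Proof of Theorem 3

*Upper bound:* The output $\mathbf 0$ has squared error at most 1. Algorithm 1 with budget 1, rates $p_j=\min\{1,B/n\}$ and large $K$ has squared error at most $C_q(1/\lambda+1/d)$. Since $\min\{1,1/\lambda,\ell/\bar\epsilon\}\le3/(1+m)$, it remains to attain $C_q(\ell/\bar\epsilon+1/d)$.

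Let $h=c_0\bar\epsilon/\ell$, where $c_0>0$ will depend only on $q$. If $h<1$, the output $\mathbf 0$ suffices. Otherwise set
$$K=1+\Big\lceil\frac{\ln h}{\ln(1/q)}\Big\rceil,\qquad N_s=\lceil1+\bar\epsilon/\lambda\rceil,\qquad r_k=\tanh(\gamma_k/4)\ge\gamma_k/5.$$
At iteration $k$, every agent $j$ sends the hub a sign $z_j^k$ with mean $r_kx_j^{k-1}$. Each agent then runs Algorithm 2 independently $\lceil\gamma_kh\rceil$ times. In total it makes at most $h+K\le C_qh$ retrievals.

*Accuracy.* A retrieval is genuine with probability $\pi=\frac12(1-(1-d/n)^M)\ge1/4$. In that case $j$ is uniform on the support of $\mathbf a_i$. Let $\hat\sigma_i^k$ be the average, over the retrievals of iteration $k$, of
$$\mathbf 1\{\text{genuine},\,j\ne i\}\,\frac{\operatorname{sign}(a_{ij})z_j^k}{\pi r_k}.$$
Given $\mathbf z^k$, each term has mean $\sigma_i(\mathbf z^k)/r_k$ and second moment at most $4/r_k^2$. Hence
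$$\mathbb E\big(\hat\sigma_i^k-\sigma_i(\mathbf x^{k-1})\big)^2\le\frac1{r_k^2}\Big(\frac4{\gamma_kh}+\frac1d\Big)\le100\gamma_k^{-3}\Big(\frac1h+\frac1d\Big).$$
With the update $\mathcal U_i$, Lemma 1 gives $e_K^2\le C_q(1/h+1/d)$.

*Privacy.* Treat all signs and segment names as published, including those of the hub. The replies are functions of these and of $R$. An agent's signs cost at most $1/2\le\epsilon/2$ in total.

Whatever the agent's data, each segment name has conditional probability between $1/(2N_s)$ and $(N_s+1)/(2N_s)$. A name therefore costs at most $\ln(N_s+1)\le2\ell$. All names together cost at most $C_qc_0\bar\epsilon$, which is at most $\epsilon/2$ for small $c_0$.

*Bits.* One retrieval uses
$$\lceil\log_2N_s\rceil+\lceil M/N_s\rceil\le6\ell+2B/\bar\epsilon$$
bits. Since $\bar\epsilon\le B$ and $\ell\ge\ln2$, the total per agent, including its $K$ signs, is at most $C_qc_0B$. This is at most $B$ for small $c_0$.

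*Lower bound:* Let $N'=\lfloor n/(2d)\rfloor\ge n/(4d)$. Form $d$ blocks of $N'$ *leaders*. The remaining agents, at least $n/2$ of them, are *followers*. For $\theta\in(0,1/2]$ chosen below, draw a game as follows.

1. Each leader $j$ receives an independent uniform sign $y_j$ and the cost $\mu(x_j-y_j)^2$.
2. Independently in each block, assign every follower to one leader. The assignment is uniform among those that give each leader at most $8d$ followers. Such assignments exist because $8dN'\ge2n$.
3. Each follower $i$ receives an independent uniform $\theta_i\in\{0,\theta\}$. Given $\theta_i$, it receives independent signs $\xi_{i1},\dots,\xi_{id}$ of mean $\theta_i$. If $j$ is its leader in block $t$, then $a_{ij}=y_j\xi_{it}/d$. Its cost is $\mu(x_i-\sigma_i/6)^2$.

Under Assumption 1 take $\mu=1$. Let $A$ be the matrix of the followers' weights, with zero rows for the leaders. Its absolute row sums are at most 1 and its absolute column sums are at most 8, so its spectral norm is at most $\sqrt8<3$. The Jacobian of $\mathbf F$ is $2\mu(I-A/6)$. Hence $\mathbf F$ is $\mu$-strongly monotone and $3\mu$-Lipschitz. The best responses are $1/6$-Lipschitz, so the game is admissible. A follower's equilibrium action satisfies
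$$6x_i^\star=U_i:=\frac1d\sum_t\xi_{it}.$$

Suppose $e_{\rm avg}\le\alpha$ on all these games. By averaging, some follower $i$ has mean squared error at most $4\alpha^2$ and at most $8B$ expected incident bits. Conditioning on either value of $\theta_i$ at most doubles these bounds. Under both conditional laws, $Z=6\hat x_i$ therefore satisfies
$$\mathbb E(Z-U_i)^2\le\eta^2,\qquad\eta=17\alpha,$$
and $H(\Pi_i\mid R)\le16B$.

*Reduction to Lemma 3.* Let $S$ be the assignments of the other followers. Given $S$, the leaders of $i$ are independent across blocks. Each is uniform among the leaders of its block that have fewer than $8d$ other followers. At most $n/(8d)\le N'/2$ leaders per block are full, so $N_t\ge n/(8d)$ remain.

Let $Y_t$ list the signs of the remaining leaders in block $t$. Let $X_t=y_j\xi_{it}\mathbf e_j$, where $j$ is the leader of $i$ in that block. Given $S$, the pairs $(X_t,Y_t)$ have the law $P_{\theta_i}$ of Lemma 3.

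Given $(S,Y)$, the data of all other agents are independent of $(X,\theta_i)$. By (P1), for each $S$ the channel from $(X,Y)$ to $\Pi_i$ is a product channel that does not depend on $\theta_i$. Under $\theta_i=\theta$, put
$$I_X=I(X;\Pi_i\mid Y,S),\qquad I_Y=I(Y;\Pi_i\mid X,S).$$
Both are at most $16B$.

*Use of privacy.* Assume $\epsilon<\infty$ and fix $(Y,S)$. Let $Q_x$ be the law of $\Pi_i$ given $X=x$, and let $Q$ be the mixture of these laws. Averaging Definition 1 gives $Q_x(\mathcal O)\le e^\epsilon Q(\mathcal O)+\delta$. The event $dQ_x/dQ>2e^\epsilon$ therefore has $Q_x$-probability at most $2\delta$.

Each $x$ has conditional probability at least $(4N')^{-d}\ge(2n)^{-d}$, so $dQ_x/dQ\le(2n)^d$. It follows that
$$I_X\le\epsilon+\ln2+2\delta d\ln(2n)\le4\epsilon.$$
Thus $I_X\le16\bar\epsilon$, which also holds when $\epsilon=\infty$.

Apply Lemma 3 with $N=n/(8d)$ and $\tau=e^2\sqrt{2+\bar\epsilon/\lambda}$, and average over $S$. We have $\ln\tau\ge\ell/2$. The inequality $\sqrt{2+t}\le2+t/\ln(2+t)$ gives $\tau\lambda\le2e^2m$. The relative entropy between the laws of $(S,X,\Pi_i)$ under $\theta_i=\theta$ and $\theta_i=0$ is consequently at most
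$$20\theta^2\Big[256\tau\lambda+\frac{16\bar\epsilon}{\ln\tau}\Big]\le C_1\theta^2m,$$
where $C_1$ is an absolute constant.

*Conclusion.* By (P1), $Z$ is generated from $(S,X,\Pi_i)$ in the same way under both hypotheses. The variable $U_i$ has mean $\theta_i$ and variance at most $1/d$. Lemma 2 gives
$$\theta-2\eta\le2\theta\sqrt{C_1m}\,\big(\eta+\theta+d^{-1/2}\big).\tag{10}$$
Suppose $m\le d/(64C_1)$, and take $\theta=\min\{1/2,\,1/(16\sqrt{C_1m})\}$. If $\eta\le\theta/4$, then (10) gives $1/2\le5/32+1/4$, which is false. Hence $\alpha>\theta/68$, and $\alpha^2\ge c/(1+m)$. ∎

### D. Proof of Corollary 2

*Lower bound:* For $\alpha\le c$, Theorem 3 forces $m\ge k:=c\min\{d,\alpha^{-2}\}$. If $\lambda\ge k/2$, then $B\ge kn/(2d)$ and the claim follows.

Otherwise $\bar\epsilon\ge k\ell/2\ge k/3$, and $\ell\le2\epsilon/k$. Since $\lambda\ge\bar\epsilon e^{-\ell}$,
$$B\ge\frac k3\cdot\frac nd\,e^{-\ell}\ge\frac k3\cdot\frac nd\,e^{-2\epsilon/k}.$$
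If $\ell\le\frac12\ln(n/d)$, the first inequality gives $B\ge(k/3)\sqrt{n/d}\ge(k/3)\ln(n/d)$. If not, $B\ge\bar\epsilon\ge(k/4)\ln(n/d)$. Averaging the exponential and logarithmic bounds proves the claim.

*Upper bound:* Take
$$k=C_q/\alpha^2,\qquad t=\min\{\epsilon/k,\,2\ln(n/d)\},\qquad B=k\big((n/d)e^{-t/2}+t\big).$$
This $B$ is within the stated bound, and it gives $\lambda\ge ke^{-t/2}$ and $\bar\epsilon\ge kt$. The quantity $m$ is nondecreasing in $\lambda$ and $\bar\epsilon$. If $t\le1$, then $m\ge\lambda\ge k/2$. If $t>1$, then
$$m\ge\frac{kt}{\ln(2+te^{t/2})}\ge\frac{kt}{t+\ln3}\ge\frac k3.$$
For sufficiently large constants in $k$ and in the condition $\alpha\ge C_qd^{-1/2}$, Theorem 3 gives error at most $\alpha$. ∎
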